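# Hierarchical Clustering of Asymmetric Networks by Strong Components in O(m + n log³ n) Time

Claude

*Autonomous unpublished manuscript*

**Abstract.** Nonreciprocal clustering groups the nodes of a directed network, at every resolution, into the strong components formed by the edges whose dissimilarities do not exceed that resolution. It is one of the two extreme methods permitted by the axioms of value and transformation. The other extreme reduces to a minimum spanning tree problem. For nonreciprocal clustering of n nodes and m edges, the standing bound has been the O(m log n) obtained by Tarjan in 1983. We give a Las Vegas algorithm with expected running time O(m + n log³ n) on a word RAM. This is linear in the size of the input whenever the average degree is at least log³ n. The algorithm determines mergings one at a time, out of resolution order, and uses a small random sample of edges to steer that order. The same bound follows for offline incremental strong connectivity, elimination trees of unsymmetric matrices, and nonemptiness of parity automata.

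## I. Introduction

For metric data, a short list of axioms singles out single linkage among hierarchical clustering methods [2]. Carlsson, Mémoli, Ribeiro, and Segarra [1] showed that on asymmetric networks the axioms of value and transformation leave a range of admissible methods, bounded by reciprocal and nonreciprocal clustering. These two methods bracket every admissible output, so they are the first ones that a user of the theory needs to compute.

Reciprocal clustering is single linkage on a symmetrized network and takes O(m + n log n) time [3]. Nonreciprocal clustering asks for the strong components at all resolutions at once. This hierarchy goes back to Hubert [4] and was applied to migration data by Slater [5]. Tarjan computed it in O(m log² n) time [6] and then in O(m log n) time [7]. The latter is the fastest algorithm mentioned in [1], and we know of no better published bound. It finds the strong components at the median resolution and recurses on both sides, so an edge can be inspected on each of log n levels.

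The same recursion is the standard tool for offline incremental strong connectivity [8], elimination trees of unsymmetric matrices [9], [10], and nonemptiness of parity automata [11]. Faster methods are known for the clusters containing one prescribed node, which only require single-source bottleneck paths [3], [12]. They do not determine the rest of the hierarchy.

### A. Main result

We show that the logarithmic cost per edge is unnecessary. If each dissimilarity fits in a machine word, the nonreciprocal dendrogram can be computed in

$$O(m+n\log^3 n)$$

expected time (Theorem 3). The output is always correct. If dissimilarities are arbitrary reals that can only be compared, the expected time is O(m log log n + n log³ n).

### B. Absorptions, pointers, and probes

Suppose that the lightest edge leaving a node is also a heaviest edge of some loop. Then the first merging of that node is known. The node can be *absorbed* into a neighbor, provided that the edges entering it are made correspondingly heavier (Section III). We find such edges by letting each node hold one outgoing edge as a *pointer* and watching for loops of pointers (Section IV).

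Each pointer costs O(log n) time, so most edges must never become pointers. The obstacle is that absorptions keep changing the weights, which spoils any priority queue that holds the edges. We therefore require each node to use a random sample of its edges, called *probes*, as pointers before it looks at the others. After this, almost all of the other edges already have their final weights (Section V). They can then be disposed of in constant amortized time each (Section VI).

Several ingredients are borrowed. Following lightest edges until they close a loop comes from algorithms for optimum branchings [13], as does the pruning of parallel edges in Fibonacci heaps [14]. Removing the heaviest edge of a cycle is a standard use of dynamic trees [15]. Sorted packets of edges are due to Yao [16]. The sampling is in the spirit of [17], and its analysis is a union bound of the kind used for ε-nets [18]. The contribution here is the absorption rule with its reweighting, the use of probes to make that reweighting stabilize, and the resulting time bound.

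### C. Applications

Section VII derives the same bound for the three problems mentioned above. It also constructs one ordering of the nodes that is compatible with all the quasi-partitions produced by directed single linkage.

## II. Preliminaries

A network consists of a set $X$ of $n\ge2$ nodes and a positive dissimilarity for each ordered pair of distinct nodes. The cost of a directed chain is its largest dissimilarity. The nonreciprocal ultrametric $u^{\mathrm{NR}}_X(x,x')$ is the least $\delta$ for which chains of cost at most $\delta$ lead from $x$ to $x'$ and from $x'$ to $x$.

The network is given as a list of $m$ edges. An edge $e$ has a tail $e^-$, a head $e^+\ne e^-$, and a weight $A(e)>0$. Parallel edges are allowed, and the lightest one gives the dissimilarity. Unlisted pairs share a dissimilarity $\Omega$ that exceeds all listed weights. A fully specified network has $m=n(n-1)$.

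We add a loop of $n$ edges of weight $\Omega$ through all the nodes and count these edges in $m$. This does not change $u^{\mathrm{NR}}_X$, and the resulting multigraph $G$ is strongly connected.

For any strongly connected weighted multigraph $K$, let $K_\delta$ be the subgraph of edges of weight at most $\delta$. Let $u_K(x,x')$ be the least $\delta\ge0$ for which $x$ and $x'$ lie in the same strong component of $K_\delta$. We write $u:=u_G=u^{\mathrm{NR}}_X$. It satisfies the strong triangle inequality

$$u(x,x'')\le\max\big(u(x,x'),u(x',x'')\big).\tag{1}$$

The smallest cost of a loop through an edge $e$ is

$$\mu(e):=\max\big(A(e),u(e^-,e^+)\big).\tag{2}$$

A *merge tree* is a tree on $X$ with labeled edges such that $u(x,x')$ is the largest label on the path between any distinct $x$ and $x'$. Sorting its edges and uniting their ends gives the dendrogram in $O(n\log n)$ time. Our task is therefore to compute a merge tree.

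We use a word RAM with word length $w\ge\log_2 m$ and access to random words. Weights are *word-sized* if they occupy one word and are ordered as integers, as is the case for ranks and for positive floating point numbers. We rely on four published data structures.

**(T1) Fibonacci heaps [3].** Insertion, melding, finding the minimum, and decreasing a key take $O(1)$ amortized time. Deletion from a heap of $k$ items takes $O(\log k)$ amortized time.

**(T2) Dynamic trees [15].** Consider a rooted forest on $n$ nodes, with a cost on the arc from each nonroot node to its parent. Each of the following takes $O(\log n)$ amortized time: linking a root below a node of another tree, cutting an arc, finding the root of a node, and finding the costliest arc between a node and its root, with ties resolved toward the root.

**(T3) Dictionaries [19].** Insertion, deletion, and lookup of one-word keys take $O(1)$ expected amortized time.

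**(T4) Small integer sets [20].** Insertion and successor queries in a set of $k$ words take $O(1+\log k/\log w)$ time. Hence $k\le w$ word-sized numbers can be sorted in $O(k)$ time.

## III. Absorption of nodes

We maintain a set of *live* nodes. Every $x\in X$ has a live representative $\rho(x)$ and a value $\lambda(x)\ge0$. Initially all nodes are live, $\rho(x)=x$, and $\lambda(x)=0$. The *group* of a live node $a$ is $\rho^{-1}(a)$.

An edge is *internal* if its ends lie in the same group and *external* otherwise. Its *current weight* is

$$\tau(e):=\max\big(A(e),\lambda(e^+)\big).\tag{3}$$

The *current network* $G'$ is the multigraph on the live nodes in which each external edge $e$ leaves $\rho(e^-)$, enters $\rho(e^+)$, and has weight $\tau(e)$. It is strongly connected because $G$ is.

**Definition 1.** An edge $e$ is *settled* if it is internal or if $\tau(e)=\mu(e)$.

Consider an external edge $e$ that leaves $a$, enters $c$, and has current weight $t$. We may *absorb $a$ into $c$ along $e$* if two conditions hold.

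**(R1) Minimality.** Every external edge leaving $a$ has current weight at least $t$.

**(R2) Finality.** The edge $e$ is settled.

The absorption records a *link* from $a$ to $c$ with label $t$. For every $x$ in the group of $a$ it sets

$$\rho(x)\leftarrow c,\qquad \lambda(x)\leftarrow\max(\lambda(x),t),\tag{4}$$

and $a$ ceases to be live. By induction, $\lambda(x)$ is the largest label on the path of links from $x$ to $\rho(x)$, or zero if $x$ is live. Current weights never decrease.

Labels need not be produced in increasing order, and a group need not be a cluster. The following theorem shows that the order is immaterial.

**Theorem 1.** *Each absorption of a node $a$ into a node $c$ has label $u(a,c)$, and the following properties hold after any sequence of absorptions.*

- **(I1)** *For all live nodes $a$ and $b$, $u_{G'}(a,b)=u(a,b)$.*
- **(I2)** *If $\rho(x)\ne\rho(x')$, then $u(x,x')=\max\big(\lambda(x),\lambda(x'),u(\rho(x),\rho(x'))\big)$.*
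- **(I3)** *Every external edge $f$ satisfies $\lambda(f^-)\le\tau(f)$.*

*After $n-1$ absorptions the links form a merge tree.*

*Proof.* The three properties hold initially. Assume that they hold just before $a$ is absorbed into $c$ along $e$ with label $t$. By (I2) and (R2),

$$u(a,c)\le u(e^-,e^+)\le\mu(e)=t.$$

By (R1) and (I1), $u(a,b)\ge t$ for every live $b\ne a$. Thus $u(a,c)=t$. For such $b$, (1) gives $u(a,b)\le\max(t,u(c,b))$ and also $u(c,b)\le\max(t,u(a,b))=u(a,b)$. Therefore

$$u(a,b)=\max\big(t,u(c,b)\big).\tag{5}$$

Substituting (5) into (I2) shows that (I2) survives the update (4). Property (I3) survives because, by (R1), the external edges leaving $a$ already have current weight at least $t$.

For (I1), note that the new current network $G''$ arises from $G'$ by raising the edges entering $a$ to weight at least $t$, identifying $a$ with $c$, and deleting the edges between them. If $\delta<t$, no edge of $G'_\delta$ leaves $a$, so $a$ lies on no loop, and $G''_\delta$ is $G'_\delta$ with $a$ deleted. If $\delta\ge t$, then $G''_\delta$ is $G'_\delta$ with $a$ and $c$ identified, and these two nodes share a strong component because $u_{G'}(a,c)=t$. In both cases strong connectivity among the remaining live nodes is unchanged.

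Finally, take distinct $x,x'$ and consider the absorption that first puts them in the same group. Just before it, (I2) gives $u(x,x')=\max(\lambda(x),\lambda(x'),t)$. This is the largest label on the path of links that now joins them. ∎

Condition (R2) refers to the unknown ultrametric. The next lemma gives a way to establish it.

**Lemma 1.** *(i) A settled edge remains settled, and its current weight stays constant for as long as it is external. (ii) An edge of largest current weight on a loop of $G'$ is settled.*

*Proof.* For an external edge $e$, (I2) gives $\lambda(e^+)\le u(e^-,e^+)$, so $\tau(e)\le\mu(e)$. Since $\tau(e)$ never decreases and internal edges stay internal, (i) follows.

If $e$ is heaviest on a loop of $G'$, then $u(\rho(e^-),\rho(e^+))\le\tau(e)$ by (I1). We also have $\lambda(e^+)\le\tau(e)$ by (3) and $\lambda(e^-)\le\tau(e)$ by (I3). Hence (I2) gives $u(e^-,e^+)\le\tau(e)$, and so $\mu(e)\le\tau(e)$. ∎

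## IV. Algorithm

### A. Pointers and stores

A live node may hold one external edge leaving it as its *pointer*. A live node without a pointer is *free*.

Each live node also has a *store* of edges whose tails lie in its group. When an edge is *filed* in a store, it receives a key $\kappa(e)$ equal to its current weight at that moment, and it is marked *certified* or *uncertified*. Keys are not updated while the edge is stored, so

$$A(e)\le\kappa(e)\le\tau(e).\tag{6}$$

A store is ordered by key, with certified edges first among equal keys. An *extraction* removes and returns a first external edge in this order. At any time, a store may permanently *discard* an edge $f$ for either of two reasons.

**(S1)** The edge $f$ is internal.

**(S2)** The store holds another edge $f'$ that has the same head in $X$ and does not come after $f$ in the order.

### B. Statement and correctness

The algorithm has a parameter $p\in(0,1]$. It first declares each edge to be a *probe*, independently with probability $p$. All nodes start free, with empty stores. While more than one node is live, it picks any free node $a$ and performs the first of the following steps that applies.

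1. **Probing.** If some probe with tail $a$ has not been examined, examine one. If it is external, make it the pointer of $a$.
2. **Opening.** If $a$ has not been opened, open it by filing, uncertified, every external edge with tail $a$ that is not a probe.
3. **Extraction.** Extract an edge $e$ from the store of $a$. If $e$ is uncertified, make it the pointer of $a$. If $e$ is certified, absorb $a$ into $\rho(e^+)$ along $e$ and unite the two stores.

Each step is followed by a **release**. If a pointer has become internal, it is dropped. If the pointers form a loop in $G'$, one of largest current weight on the loop is removed and filed, certified, in the store of the node that held it.

**Proposition 1.** *For every choice of probes, the algorithm is well defined and terminates with a merge tree. Every pointer is settled when it is released, and no edge becomes a pointer twice.*

*Proof.* We show by induction that all absorptions satisfy (R1) and (R2), and that after each release the pointers are external and form no loop. The latter property guarantees that a free node exists.

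Giving a pointer to a free node creates at most one loop. Absorbing a free node $a$ into $c$ creates a loop or an internal pointer only if the pointers led from $c$ to $a$. In that case this chain becomes the only loop, or the only internal pointer if it has length one. One release therefore restores the property. The released pointer is settled, either by definition or by Lemma 1(ii). By Lemma 1(i), every certified external edge in a store is settled and satisfies $\kappa(e)=\tau(e)$. This gives (R2).

Suppose now that $a$ reaches Step 3. Every node in its group has examined all its probes and has been opened. None of these nodes holds a pointer, since only free nodes are absorbed. An extracted certified edge becomes internal at once. Consequently, every external edge $f$ leaving $a$ is either in the store of $a$ or was discarded under (S2).

If $f$ was discarded in favor of $f'$, then at that moment

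$$A(f')\le\kappa(f')\le\kappa(f)\le\tau(f)$$

by (6). The two edges have the same head, so (3) gives $\tau(f')\le\tau(f)$ at all later times. Their tails stay in a common group, so $f'$ is external whenever $f$ is. Following successive discards, we arrive at an external edge $f''$ that is now in the store and satisfies $\tau(f'')\le\tau(f)$.

Since $G'$ is strongly connected, some external edge leaves $a$, and so the extraction succeeds. If it returns a certified edge $e$, then for every external $f$ leaving $a$,

$$\tau(e)=\kappa(e)\le\kappa(f'')\le\tau(f'')\le\tau(f).$$

This is (R1).

A released pointer is internal or certified, so it never becomes a pointer again. Each step examines a probe, opens a node, creates a pointer, or absorbs a node. The algorithm therefore terminates, and Theorem 1 applies. ∎

## V. The number of pointers

Let $q$ be the number of edges that become pointers. Proposition 1 gives $q\le m$. With probes, it is much smaller on all but sparse networks.

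**Theorem 2.** *For every network and every rule for picking free nodes, breaking ties, and discarding edges,*

$$\mathbb E[q]\le pm+2n+\frac{2n}{p}\ln(2n^2).\tag{7}$$

Call an edge *premature* if it is filed in Step 2 while not settled. Call a pointer *regular* if it is neither a probe nor premature. We count these two kinds of edges in separate lemmas.

**Lemma 2.** *There are at most $2(n-1)$ regular pointers.*

*Proof.* Suppose that $a$ extracts an edge $e$ that becomes a regular pointer. We claim that $a$ takes part in an absorption before it acquires another pointer and before the algorithm ends.

If $a$ never extracts again, it is the last live node and takes part in the last absorption. Otherwise, assume that no node is absorbed into $a$ before its next extraction. Then $e$ remains external during this period, and the only edge added to the store of $a$ is $e$ itself, upon its release.

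Since $e$ was settled when first filed, it returns with the same key by Lemma 1(i). It was first in the order while uncertified, so it now strictly precedes every other external edge of the store. It cannot be discarded. The next extraction returns it, and $a$ is absorbed. This proves the claim.

There are $n-1$ absorptions, each with two participants, and the bound follows. ∎

The order in which edges become settled depends on the probes. We handle this dependence by treating all possible orders simultaneously.

**Lemma 3.** *The number $Z$ of premature edges satisfies $\mathbb E[\exp(pZ/2)]\le(2n^2)^n$.*

*Proof.* A *history* is a sequence

$$H=\big((a_1,c_1),\dots,(a_{n-1},c_{n-1})\big)$$

that can be realized by absorptions obeying (R1) and (R2). The set of histories depends only on $G$ and has at most $n^{2n}$ elements. By Theorem 1 the $i$th label is $u(a_i,c_i)$, so $H$ determines $\rho$ and $\lambda$ at every stage. It therefore determines the least number $s_H(e)$ of absorptions after which $e$ is settled.

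For each $H$ and each node $x$, fix a list of the edges with tail $x$ in nonincreasing order of $s_H$. Let $Z_{H,x}$ be the number of edges that precede the first probe in this list, or the length of the list if it contains no probe.

Suppose that the algorithm follows the history $H$ and opens $x$ after $i$ absorptions. At that moment $x$ is free and has examined all its probes. Each of them was found internal or has been released, so each has $s_H\le i$. A premature edge with tail $x$ has $s_H>i$ and thus precedes every probe in the list. Hence $Z\le\sum_x Z_{H,x}$ for the history followed. For every outcome, then,

$$\exp(pZ/2)\le\sum_H\prod_{x\in X}\exp(pZ_{H,x}/2).\tag{8}$$

For fixed $H$, the variables $Z_{H,x}$ depend on disjoint sets of edges and are independent. Each is stochastically dominated by a variable that equals $j\ge0$ with probability $p(1-p)^j$. Since

$$(1-p)\exp(p/2)\le\frac{1-p}{1-p/2}\le1-\frac p2,$$

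we obtain

$$\mathbb E\big[\exp(pZ_{H,x}/2)\big]\le\frac{p}{1-(1-p)\exp(p/2)}\le2.$$

Taking expectations in (8) gives the bound $n^{2n}2^n$. ∎

*Proof of Theorem 2.* Every pointer is a probe, is regular, or is premature. The expected number of probes is $pm$, and Lemma 2 bounds the regular pointers. Lemma 3 and Jensen's inequality give $\mathbb E[Z]\le(2n/p)\ln(2n^2)$. ∎

## VI. Running time

We can now state the main result.

**Theorem 3.** *The nonreciprocal dendrogram of a network with $n$ nodes and $m$ edges can be computed by a Las Vegas algorithm whose expected running time is*

- *(i) $O(m+n\log^3n)$ if the weights are word-sized;*
- *(ii) $O\big(\min(m\log\log n+n\log^3n,\ m+n^2)\big)$ if the weights are real numbers that can only be compared.*

The proof uses three lemmas, one for each structure that the algorithm maintains. The first two are routine and are proved in the Appendix.

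**Lemma 4.** *The groups can be maintained in $O(n\log n)$ total time so that $\rho$ and $\lambda$, and hence $\tau$, are evaluated in constant time.*

**Lemma 5.** *The pointers can be maintained, and all released pointers identified, in $O((q+n)\log n)$ total time.*

**Lemma 6.** *Let $g\ge1$ be an integer. Apart from the time needed to sort disjoint sets of at most $g$ edges by key, the stores can be maintained in expected time*

$$O\big(m+n\log^2n+q\log n+M\big),\qquad M:=\min\Big(\big(\tfrac mg+n+q\big)\log n,\ n^2\Big).$$

*Proof.* When a node is opened, we split the edges that it files into as few *packets* of size at most $g$ as possible and sort each packet. A released pointer is filed as a packet of its own. At most $m/g+n+q$ packets are created, and the edges of a packet share a tail.

The *front* of a packet is its first remaining edge. A store keeps the fronts of its nonempty packets in a Fibonacci heap, together with a dictionary that finds them by head. We maintain the invariant that these fronts are external and have distinct heads. The heap then has fewer than $n$ entries, and its minimum is a first external edge of the store.

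To *offer* a packet to a store, repeat the following until the packet in hand is empty or the procedure stops. Let $f$ be its front.

- If $f$ is internal, discard it.
- Otherwise, if no heap entry has head $f^+$, insert $f$ and stop.
- Otherwise, let $f'$ be the entry with that head. If $f'$ does not come after $f$, discard $f$. If it does, replace $f'$ by $f$ through a decrease of key, discard $f'$, and continue with the packet that contained $f'$.

All these discards obey (S1) or (S2). An offer takes constant expected amortized time, plus the same for each discarded edge. There are at most $m$ discards in total.

New packets are offered when they are filed. An extraction deletes the minimum of the heap, removes that edge from its packet, and offers the rest of the packet.

When two groups unite, let $B$ be the one with fewer nodes, breaking ties arbitrarily. We keep the heap and dictionary of the other group, regardless of which representative remains live. The entries of this heap that have become internal are those with head in $B$. By the invariant there are at most $|B|$ of them. We find them with $|B|$ lookups, delete them, and offer their packets. We then dismantle the heap of $B$ and *move* each of its packets by offering it.

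A node lies in the smaller group at most $\log_2n$ times, so the sizes $|B|$ sum to at most $n\log_2n$. There are at most $q+n$ extractions. Hence the heap deletions, with the offers that follow them, take $O(n\log^2n+q\log n)$ time.

Each packet is moved at most $\log_2n$ times, because the group of its tail at least doubles with each move. Moreover, each of the $n-1$ unions moves fewer than $n$ packets. The number of moves is therefore $O(M)$. ∎

*Proof of Theorem 3.* Let $p$ be the largest power of two not exceeding $1/\log_2n$. By Theorem 2,

$$\mathbb E[q]\log n=O(m+n\log^3n).\tag{9}$$

The algorithm performs $O(m)$ steps and keeps the free nodes in a list. Its decisions do not depend on the random choices made inside the dictionaries. We may therefore apply Lemmas 4–6 for each fixed set of probes and then average.

For (i), take $g=\lceil\log_2n\rceil$. Every key is one of the input weights, so (T4) sorts all the packets in $O(m)$ time. The total is $O(m+n\log^2n+q\log n)$, and (9) gives the stated bound.

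For (ii), observe that sorting the packets is the only step that does anything with weights other than copy and compare them. With the same $g$, comparison sorting takes $O(m\log\log n)$ time. With $g=1$, no sorting is needed and $M\le n^2$, which gives $O(m+n^2)$.

In all cases Proposition 1 provides a merge tree, from which the dendrogram follows in $O(n\log n)$ time. ∎

**Remark 1.** For word-sized weights and $m\ge n\log n$, taking $p$ of order $\sqrt{n\log n/m}$ gives expected time $O(m+\sqrt{mn}\,\log^{3/2}n)$. This is $o(m\log n)$ as soon as the average degree grows faster than $\log n$.

**Remark 2.** Fast algorithms for the two extreme methods need not carry over to the methods between them. The semi-reciprocal method of [1] with parameter 3 forms a nontrivial cluster exactly when there is a loop of at most four edges at the given resolution. Take three copies of the vertex set of an undirected graph. For each pair of adjacent vertices, add edges of weight 1 from each vertex in copy $i$ to the other in copy $i+1$ modulo 3. All loops of these edges have length divisible by 3, so a cluster forms at resolution 1 exactly when the graph has a triangle. That method is thus at least as hard as triangle detection.

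## VII. Applications

We represent the dendrogram as a rooted tree with one vertex for each distinct cluster. The *height* of a cluster is the resolution at which it forms. After linear preprocessing, nearest common ancestors take constant time [21], and so does each value $u(x,x')$. Weights in this section are word-sized.

### A. Directed single linkage

Directed single linkage is the unique admissible quasi-clustering method of [1]. At resolution $\delta$, its blocks are the strong components of $G_\delta$, and one block influences another if it reaches it in $G_\delta$.

**Corollary 1.** *In $O(m+n\log^3n)$ expected time one can find a linear order on $X$ in which, at every resolution, each block is an interval and each influence points forward.*

*Proof.* Assign every edge with $A(e)<u(e^-,e^+)$ to the smallest cluster $P$ containing both its ends. The edge joins two children of $P$. The edges assigned to $P$ form an acyclic graph on these children, since a loop would merge some of them below the height of $P$. Sort the children of each cluster topologically and read the leaves from left to right. Every cluster is then an interval. An edge of $G_\delta$ between different blocks satisfies $A(e)\le\delta<u(e^-,e^+)$, so it points forward. ∎

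### B. Strong connectivity, sparse matrices, and automata

Consider an irreducible $n\times n$ matrix with nonzero diagonal, and the digraph of its off-diagonal nonzero entries. In its *elimination tree*, the parent of $k<n$ is the least $j>k$ such that $j$ and $k$ are strongly connected in the subgraph induced on $\{1,\dots,j\}$ [9].

A nondeterministic *parity word automaton* assigns a positive integer priority to each state. Its language is nonempty exactly when an initial state can reach a loop whose largest priority is even [11].

**Corollary 2.** *Each of the following tasks takes $O(m+n\log^3n)$ expected time.*

1. *Preprocess a given sequence of $m$ edge insertions on $n$ nodes so that the first time at which any two nodes are strongly connected can be reported in constant time.*
2. *Compute the elimination tree of a matrix with $m$ nonzero entries.*
3. *Decide nonemptiness of a parity automaton with $n$ states and $m$ transitions.*

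*Proof.* For the first task, give the $i$th edge weight $i$. The answer is $u(x,x')$, where $\Omega$ stands for never.

For the second, give the edge $(i,j)$ weight $\max(i,j)$. Every loop that first appears at resolution $j$ passes through node $j$, so the height of a nonsingleton cluster is its largest node. For each cluster $P$ and each child $C$ with $\max C<\max P$, the parent of $\max C$ is therefore $\max P$. This accounts for every $k<n$.

For the third, delete the unreachable states and check self-loops directly. Give every other transition the larger of the priorities of its ends. A transition $e$ is heaviest on some loop exactly when $u(e^-,e^+)\le A(e)$. It remains to test whether such a transition has even weight. ∎

## VIII. Conclusion

Nonreciprocal clustering takes linear expected time on every network with word-sized weights and average degree at least $\log^3n$. On these networks, both bounds on the admissible clustering methods can thus be computed within a constant factor of the time needed to read the data. Table I compares the result with earlier bounds.

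**Table I. Summary of running times**

| Problem | Earlier bound | This paper (expected) |
|---|---|---|
| Nonreciprocal clustering | $O(m\log n)$ [7] | $O(m+n\log^3n)$ |
| Offline incremental strong connectivity | $O(m\log n)$ [7], [8] | $O(m+n\log^3n)$ |
| Unsymmetric elimination tree | $O(m\log n)$ [10] | $O(m+n\log^3n)$ |
| Parity nonemptiness, $k$ priorities | $O(m\log k)$ [11] | $O(m+n\log^3n)$ |

### A. Future developments

Our algorithm does not improve on Tarjan's when $m=O(n\log n)$. Unlike his, it is randomized, and its linear bound uses word operations to sort short lists. It remains open whether a deterministic comparison-based algorithm can match the $O(m+n\log n)$ time of single linkage. It is also open whether $o(m\log n)$ time is possible on sparse networks whose edges are given in sorted order.

## Appendix: Proofs in Section VI

*Proof of Lemma 4.* Each node records an identifier of its group, and each group records its live node and its members. When two groups unite, we relabel the members of the smaller one. This takes $O(n\log n)$ time in total and gives $\rho$ in constant time.

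Each group is further partitioned into *levels*, which are sets of nodes with a common value of $\lambda$. Each node records its level, and each level records its value. The levels of a group are kept in a Fibonacci heap ordered by value.

To absorb $a$ into $c$ with label $t$, delete from the heap of $a$ all levels of value at most $t$. Unite them, always relabeling the smaller set, and reinsert the union with value $t$. Then meld the two heaps. This carries out (4). There are fewer than $2n$ insertions, and hence fewer than $2n$ deletions. Levels never split, so each node is relabeled at most $\log_2n$ times. ∎

*Proof of Lemma 5.* We use (T2) to maintain a forest $F$ on $X$. An absorbed node has its link as its arc, with the label as cost. A live node with pointer $e$ has an arc to $e^+$ of cost $A(e)$. The roots are the free nodes.

From a live node with pointer $e$, the path in $F$ runs through absorbed nodes until it reaches $\rho(e^+)$. We call this the *stretch* of $e$. By (3), its largest cost is $\tau(e)$.

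A new pointer or an absorption calls for a new arc from a root $a$ to some node $v$. If the root of $v$ is not $a$, we link, and nothing is released. Otherwise, the new arc and the path from $v$ to $a$ form a cycle. This cycle consists of the stretches of the pointers on the new loop, or of the stretch of the one pointer that has become internal.

One query and one comparison find a costliest arc of the cycle. Let $z$ be its origin. We must release the pointer whose stretch contains this arc. Its holder $b$ is the last live node on the path from $v$ to $z$, ends included. If there is no such node, then $b=a$. This case arises only for a new pointer, since in an absorption $v$ is live.

If $z$ is live, then $b=z$. Otherwise we use a second copy of $F$, in which pointer arcs cost 1 and links cost 0. We temporarily cut the arc leaving $z$, if present, and find the costliest arc nearest to $z$ on the path from $v$. If this arc exists and has cost 1, its origin is $b$. If not, the path contains no live node.

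If $b=a$, the new arc is not inserted. Otherwise we cut the arc of $b$ and insert the new arc in both copies. Each of the $q$ pointers and $n-1$ absorptions thus requires a constant number of operations of (T2). ∎
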